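\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\uX}{\underline{X}}
\newcommand{\oS}{\overline{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A short proof of the efficiency bound for seemingly unrelated conditional moment restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hristache and Patilea showed that, for conditional moment restrictions with different conditioning variables, the semiparametric information is the limit of the informations in growing systems of unconditional restrictions. We give a short proof of their theorem. A single bounded perturbation of the true law shows that the efficient score is exactly a sum of instrumented moment functions, and the theorem then follows from Pythagoras' identity. No tangent space has to be computed, no spanning condition checked, and no unbounded score approximated by bounded ones. The argument also shows that, under the same assumptions, optimal instruments exist and backfitting finds them at a geometric rate.
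\end{abstract}

\section{The model}

Systems of mean or quantile regressions, and many models with missing data, lead to several conditional moment equations, each with its own conditioning variables. Suppose that we observe independent copies of $Z\in\mathbb{R}^q$, with law $P_0$. Let $X^{(1)},\ldots,X^{(J)}$ be subvectors of $Z$, an empty subvector being read as a constant, and let $g_j(z,\theta)\in\mathbb{R}^{p_j}$ be known functions. The model $\mathcal{P}$ consists of the laws for which
\begin{equation}\label{model}
E\left[g_j(Z,\theta)\mid X^{(j)}\right]=0\quad\text{a.s.},\qquad j=1,\ldots,J,
\end{equation}
for some $\theta\in\Theta\subset\mathbb{R}^d$. Under $P_0$ the solution $\theta_0$ is unique.

For $J=1$ the efficiency bound is due to Chamberlain (1987), and Newey (2004) gave a spanning condition under which GMM with more and more moments approaches a semiparametric bound. For nested conditioning variables the bound is still explicit; see Chamberlain (1992) and Ai and Chen (2009).

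The general case was treated by Hristache and Patilea (2011), HP hereafter.\footnote{Statement and equation numbers refer to the arXiv text. We have not consulted the journal version, Hristache and Patilea (2016).} Their Theorem~1 expresses the information in (\ref{model}) as a limit of GMM informations. Their proof, the only one we know of, has four parts: a limit lemma for decreasing tangent spaces, a description of the tangent spaces of the unconditional models, a verification of the spanning condition, and a determination of the tangent space of (\ref{model}). The last part is the longest. It shows that bounded functions are dense in an intersection of closed subspaces, by approximating an arbitrary element, correcting the approximations and estimating the corrections.

The proof below needs none of these four results. We keep HP's correction formula, but apply it to one function only: the sign of the difference between the efficient score and a candidate sum of instrumented moments. The result is a bounded nuisance score, and its orthogonality to the efficient score says precisely that the difference has $L^1$ norm zero. What remains is the familiar reading of the GMM information as the variance of a projected score; see Newey (2004) and Carrasco and Florens (2014). The duality between bounded perturbations of a measure and the span of its linear constraints goes back at least to Douglas (1964). Sums of subspaces like ours appear, for known marginals, in Bickel, Ritov and Wellner (1991).

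Section~\ref{main} contains the whole proof, and Section~\ref{estim} draws a consequence for backfitting. The Appendix lists the assumptions and shows that a variance bound used in HP's proof, and in ours, cannot be left out.

\section{The main results}\label{main}

Expectations and variances are taken under $P_0$. We write $g_j=g_j(Z,\theta_0)$ and $E_j=E(\,\cdot\mid X^{(j)})$, and $\uX$ collects all the conditioning variables. For vectors and matrices, $|\cdot|$ is the Euclidean norm and $\|\cdot\|=(E|\cdot|^2)^{1/2}$. The orthogonal projection $\Pi(\,\cdot\mid\mathcal{S})$ on a closed subspace $\mathcal{S}\subset L^2(P_0)$ acts entrywise.

Let $S$ be the score for $\theta$. Let $\cN$ be the nuisance tangent space, that is, the closed linear span of the scores of the regular submodels of $\mathcal{P}$ along which $\theta=\theta_0$. The efficient score and the information are
\[
\oS=S-\Pi(S\mid\cN),\qquad I_{\theta_0}=V(\oS).
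\]
As in HP (their equations (10) and (12)), \emph{regular} submodels are differentiable in quadratic mean and allow the moment equations to be differentiated under the integral sign. Thus, for a moment function $m(Z,\theta)=a(X^{(j)})\,g_j(Z,\theta)$ with $a$ and $m=m(Z,\theta_0)$ square integrable,
\begin{equation}\label{reg}
\partial_{\theta'}E\,m(Z,\theta)\big|_{\theta=\theta_0}=-E(mS')
\qquad\text{and}\qquad m\perp\cN .
\end{equation}
The usual justification is recalled in Section~\ref{addproofs}.

Let $\cW=\{w_1,w_2,\ldots\}$ be an arbitrary family with dense linear span in $L^2(P_0)$. Stack the vectors $(E_jw_l)\,g_j(Z,\theta)$, for $j\le J$ and $l\le k$, into $m_k(Z,\theta)$. The information in the unconditional model $\mathcal{P}_k$ defined by $E\,m_k(Z,\theta)=0$ is
\begin{equation}\label{Ik}
I^{(k)}_{\theta_0}=D_k'V_k^-D_k,\qquad
D_k=\partial_{\theta'}E\,m_k(Z,\theta)\big|_{\theta=\theta_0},\quad V_k=V(m_k),
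\end{equation}
where $m_k=m_k(Z,\theta_0)$ and $V_k^-$ is the Moore--Penrose inverse.

Any square integrable function of $X^{(j)}$ may serve as $w_1$. Hence the matrices $V_k$ exist for arbitrary $\cW$ if and only if, for some constant $\sigma$,
\begin{equation}\label{var}
E_j|g_j|^2\le\sigma^2\quad\text{a.s.},\qquad j=1,\ldots,J.
\end{equation}
We therefore take (\ref{var}) as part of the setting. Remark~\ref{remvar} explains why nothing is lost by doing so.

\subsection{A general lemma}

\begin{lemma}\label{key}
Suppose that there are bounded functions $c_j(Z)\in\mathbb{R}^{p_j}$, $1\le j\le J$, with
\begin{equation}\label{dual}
E_j(g_jc_j')=\mathrm{Id}\qquad\text{and}\qquad E(g_ic_j'\mid\uX)=0\quad\text{for } i\ne j .
\end{equation}
Then every $h\in L^2(P_0)$ with $Eh=0$ and $h\perp\cN$ satisfies
\[
h=\sum_{j=1}^J E_j(hc_j')\,g_j\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Put
\[
r=h-\sum_jE_j(hc_j')\,g_j,\qquad u=\operatorname{sign}(r),\qquad v=u-\sum_jc_j'\,E_j(g_ju).
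\]
The function $v$ is bounded, since $|E_j(g_ju)|\le\sigma$. By (\ref{dual}), for each $i$,
\[
E_i(g_iv)=E_i(g_iu)-\sum_jE_i\big\{E(g_ic_j'\mid\uX)\,E_j(g_ju)\big\}=E_i(g_iu)-E_i(g_iu)=0 .
\]
So for small $|t|$ the measures $\{1+t(v-Ev)\}\,dP_0$ are probabilities that satisfy (\ref{model}) at $\theta_0$. Being linear in $t$ with a bounded score, this submodel is regular, and its score $v-Ev$ belongs to $\cN$. As $E_j$ is self-adjoint,
\[
0=E(hv)=E(hu)-\sum_jE\big\{E_j(hc_j')\,g_j\,u\big\}=E(ru)=E|r| .
\]
Hence $r=0$.
\end{proof}

\begin{remark}\rm
One might hope to bypass the lemma by the rule that the tangent space of an intersection of models is the intersection of the tangent spaces, which Phung and Shpitser (2026) use for conditional independence models. For moment restrictions that rule can fail.

Let $N\ge1$ be geometric, let $\varepsilon=\pm1$ be an independent fair sign, and put $s=\varepsilon N$, $X^{(1)}=\lceil N/2\rceil$, $X^{(2)}=\lfloor N/2\rfloor$. Each level set of $X^{(j)}$ contains at most four values of $(N,\varepsilon)$. Choose a bounded $g_j\in\mathbb{R}^2$ whose components span, on each level set, the orthogonal complement of $\{1,s\}$. Then $s$ lies in the tangent space of the $j$th restriction, as the limit of the bounded scores $s\,\mathbf{I}_{\{X^{(j)}\le n\}}$. On the other hand, a density $dP/dP_0$ satisfying both restrictions is affine in $s$ on each level set. The coefficients are the same throughout, because consecutive level sets share two points with distinct values of $s$. Since $s$ is unbounded in both directions, the density is constant. So the tangent space of the two restrictions together is $\{0\}$.
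\end{remark}

\subsection{Efficiency bound}

The following is Theorem~1 of HP.

\begin{theorem}\label{thm}
In the above setting, let Assumptions $T$ and $SP$ of the Appendix hold. Then
\[
I_{\theta_0}=\lim_{k\to\infty}I^{(k)}_{\theta_0}.
\]
\end{theorem}

\begin{proof}
Assumption~$T$ provides a set $A$ and bounded functions $b_j$, where $b_j$ is the residual of the regression, given $\uX$, of $g_j\mathbf{I}_{\{Z\in A\}}$ on the $g_i\mathbf{I}_{\{Z\in A\}}$, $i\ne j$. Since $b_j$ vanishes outside $A$, the normal equations read $E(g_ib_j'\mid\uX)=0$ for $i\ne j$, and they give $E_j(g_jb_j')=E_j(b_jb_j')$. The functions $c_j=\{E_j(b_jb_j')\}^{-1}b_j$, which are bounded by Assumption~$T$, therefore satisfy (\ref{dual}). Lemma~\ref{key}, applied to each component of $\oS$, yields
\begin{equation}\label{rep}
\oS=\sum_{j=1}^Ja_j^*\,g_j,\qquad a_j^*=E_j(\oS c_j').
\end{equation}

Let $\cG_k$ be the span of the components of $m_k$. By (\ref{reg}), $D_k=-E(m_kS')=-E(m_k\oS')$. Hence $\Pi(\oS\mid\cG_k)=-D_k'V_k^-m_k$, whose variance is $I^{(k)}_{\theta_0}$, and Pythagoras' identity gives
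\begin{equation}\label{gap}
I_{\theta_0}-I^{(k)}_{\theta_0}=V\big\{\oS-\Pi(\oS\mid\cG_k)\big\}.
\end{equation}

Let $\phi_{j,k}$ be the projection of $\oS c_j'$ on the span of $w_1,\ldots,w_k$. The components of $\sum_j(E_j\phi_{j,k})\,g_j$ belong to $\cG_k$. So (\ref{gap}), (\ref{rep}) and (\ref{var}) imply
\[
\big\{\operatorname{tr}\big(I_{\theta_0}-I^{(k)}_{\theta_0}\big)\big\}^{1/2}
\le\Big\|\sum_jE_j(\oS c_j'-\phi_{j,k})\,g_j\Big\|
\le\sigma\sum_j\|\oS c_j'-\phi_{j,k}\| .
\]
The right side tends to zero because the span of $\cW$ is dense. The matrix (\ref{gap}) is positive semidefinite, so it tends to zero with its trace.
\end{proof}

The proof does not use the nonsingularity of the information matrices. Nor does it rest on Chamberlain's theorem that (\ref{Ik}) is the efficient information of $\mathcal{P}_k$. Indeed, the nuisance tangent space $\cN_k$ of $\mathcal{P}_k$ contains $\cN$ and is orthogonal to $\cG_k$. So the efficient information $V\{\Pi(S\mid\cN_k^\perp)\}$ lies between (\ref{Ik}) and $I_{\theta_0}$, and has the same limit.

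The description of the tangent space, on which HP's proof is built, now comes out as a consequence. We also find that the supremum over instruments in their Corollary~1 is attained.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm},
\[
\cN=\big\{s\in L^2(P_0):\ Es=0,\ E_j(g_js)=0,\ 1\le j\le J\big\}.
\]
Moreover, $I_{\theta_0}$ is the largest GMM information obtainable from finitely many square integrable instruments, and the $d$ equations $E\{\sum_ja_j^*\,g_j(Z,\theta)\}=0$ attain it.
\end{corollary}

\begin{proof}
Let $\cH_j$ be the space of functions $a(X^{(j)})g_j$ with $a$ a square integrable row vector. By (\ref{reg}) and Lemma~\ref{key}, the orthogonal complement of $\cN$ among centered functions is $\cH_1+\cdots+\cH_J$. Taking complements gives the first claim. Identity (\ref{gap}) holds, with the same proof, for any finite system of instrumented moments. By (\ref{rep}), its right side vanishes for the system in the statement.
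\end{proof}

\begin{remark}\label{remvar}\rm
HP do not display (\ref{var}) in their theorem. They list it after Assumption~$SP$, among the conditions that make the informations well defined. They also use it in their proof, where the Cauchy--Schwarz step bounds $\|E_j(g_jf)\|$ by a constant times $\|f\|$; such a bound for all $f$ is equivalent to (\ref{var}). If one asks only that the $V_k$ be finite for the particular family $\cW$ at hand, the statement becomes false. Section~\ref{addproofs} gives a counterexample.
\end{remark}

\section{Efficient estimation}\label{estim}

For $J=2$, HP approximate the efficient score by backfitting. With $\Pi_j=\Pi(\,\cdot\mid\cH_j)$ and $a_1^{(0)}=0$, their iteration is
\[
a_2^{(n)}g_2=\Pi_2\big(S-a_1^{(n)}g_1\big),\qquad a_1^{(n+1)}g_1=\Pi_1\big(S-a_2^{(n)}g_2\big).
\]
To make the two terms converge separately, they impose a decomposition of $\oS$ as an additional condition, their (18). By (\ref{rep}) the decomposition always exists under Assumption~$T$. The classical angle argument for alternating projections (see Bickel, Klaassen, Ritov and Wellner (1993), Appendix~A.4) then gives a rate.

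\begin{corollary}
Under the assumptions of Theorem~\ref{thm} with $J=2$, let $|c_1|,|c_2|\le\gamma$ and $K=\sigma\gamma$. Then
\[
\|a_j^{(n)}-a_j^*\|\le\gamma\,(1-K^{-2})^n\,\|a_1^*g_1\|,\qquad j=1,2 .
\]
\end{corollary}

\begin{proof}
The map $L_jh=E_j(hc_j')g_j$ sends $L^2(P_0)$ into $\cH_j$ and has norm at most $K$. By (\ref{dual}) it is the identity on $\cH_j$, which is therefore closed, and it is zero on $\cH_i$ for $i\neq j$. For $e\in\cH_j$ we thus have $e=L_j(e-\Pi_ie)$, whence
\[
\|\Pi_ie\|^2=\|e\|^2-\|e-\Pi_ie\|^2\le(1-K^{-2})\|e\|^2 .
\]
Since $\Pi_jS=\Pi_j\oS$, the errors $e_j^{(n)}=(a_j^{(n)}-a_j^*)g_j$ satisfy $e_2^{(n)}=-\Pi_2e_1^{(n)}$ and $e_1^{(n+1)}=-\Pi_1e_2^{(n)}$. So $\|e_j^{(n)}\|\le(1-K^{-2})^n\|a_1^*g_1\|$. Finally, $a_j^{(n)}-a_j^*=E_j(e_j^{(n)}c_j')$.
\end{proof}

\section{Appendix}

\subsection{Additional proofs}\label{addproofs}

\paragraph{The identities (\ref{reg}).}
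Let $f_t$ be the densities of a path in the model with parameter $\theta_t=\theta_0+t\dot\theta$, differentiable in quadratic mean with score $\dot\theta'S+s$. Put $\mu_t=m(\cdot,\theta_t)$. The standard sufficient conditions for regularity are that $\mu_t\to m$ in $P_0$-probability and that $\int|\mu_t|^2(f_t+f_0)$ stays bounded. Since $\int\mu_tf_t=0$,
\[
\frac{E\mu_t}{t}=-\int\mu_t\big(\sqrt{f_t}+\sqrt{f_0}\big)\,\frac{\sqrt{f_t}-\sqrt{f_0}}{t}
\ \longrightarrow\ -E\big\{m\,(\dot\theta'S+s)\big\}.
\]
Indeed, the difference quotient converges in $L^2$ to $\frac12(\dot\theta'S+s)\sqrt{f_0}$. The other factor is bounded in $L^2$ and converges to $2m\sqrt{f_0}$ in $P_0$-probability, hence weakly on $\{f_0>0\}$. The cases $s=0$ and $\dot\theta=0$ give (\ref{reg}).

\paragraph{The counterexample of Remark~\ref{remvar}.}
Take $J=d=1$, $Z=(Y,X)$, $X^{(1)}=X$, $g_1(Z,\theta)=Y-\theta$ and $\theta_0=0$. Let $P_0(X=n)=3\cdot4^{-n}$ for $n\ge1$. Given $X=n$, let $Y$ be an equal mixture of centered normal laws with variances $1$ and $2^{n+1}-1$. Then $E(Y^2\mid X)=2^X$ is unbounded, while $EY^2=3$. Assumption~$T$ holds with $A=\{|Y|\le1\}$. Assumption~$SP$.1 holds with $\eta$ the law of $(Y-\theta,X)$, because the Fisher information for location is finite (at most $1$, by convexity).

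Put $\omega_n=\mathbf{I}_{\{X=n\}}-2\,\mathbf{I}_{\{X=n+1\}}$. The functions $f(X)$ with $E(\omega_nf)=0$ for all $n$ are exactly the multiples of $2^X$. Since $E4^X=\infty$, the $\omega_n$ span a dense subspace of $L^2(P_X)$. Form $\cW$ by interleaving them, starting with $\omega_1$, with an orthonormal basis of $\{w:E(w\mid X)=0\}$. All the $V_k$ are finite and $1/32=I^{(1)}_{\theta_0}\le I^{(k)}_{\theta_0}\le I_{\theta_0}\le1$, so $SP$.2 holds for this family.

Now $Y\perp\cG_k$, because $E(\omega_nY^2)=E(\omega_n2^X)=0$. Also $E(Y\oS)=1$, by (\ref{reg}) with $a=1$. Identity (\ref{gap}) does not depend on (\ref{var}), and with the Cauchy--Schwarz inequality it gives
\[
I_{\theta_0}-I^{(k)}_{\theta_0}\ \ge\ \frac{\{E(Y\oS)\}^2}{EY^2}=\frac13\qquad\text{for every }k .
\]
For an example with $J=2$, add an independent standard normal variable $U$ and the restriction $EU=0$, and take $A=\{|Y|\le1,\ |U|\le1\}$.

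\subsection{Assumptions}

For a set $A$, let $g_{j,A}=g_j\mathbf{I}_{\{Z\in A\}}$, and let $g_{-j,A}$ stack the $g_{i,A}$ with $i\ne j$.

\begin{description}
\item[Assumption $T$] There is a measurable set $A$ such that, for each $j$, $g_{j,A}$ is bounded and
\begin{enumerate}
\item $E(g_{-j,A}\,g_{-j,A}'\mid\uX)$ has an essentially bounded inverse;
\item $E_j(b_jb_j')$ has an essentially bounded inverse, where
\[
b_j=g_{j,A}-E(g_{j,A}\,g_{-j,A}'\mid\uX)\,\big\{E(g_{-j,A}\,g_{-j,A}'\mid\uX)\big\}^{-1}g_{-j,A}.
\]
\end{enumerate}
\end{description}
Every factor in this formula is bounded, and so is $b_j$. HP write the assumption for $J=2$, where it coincides with the one above. For $J=1$, read $b_1=g_{1,A}$. The assumption enters our proofs only through (\ref{dual}).

\begin{description}
\item[Assumption $SP$] \mbox{}
\begin{enumerate}
\item The models $\mathcal{P}$ and $\mathcal{P}_k$ have the form $\{P_{\theta,\eta}\}$, with $\theta\in\Theta$ and $\eta$ in sets $H$ and $H_k$ respectively, and they satisfy the hypothesis of Lemma~25.25 of van der Vaart (1998). That is, for each $\dot\theta\in\mathbb{R}^d$ and each nuisance score $s$, some path $P_{\theta_0+t\dot\theta,\eta_t}$ is differentiable in quadratic mean at $P_0$ with score $\dot\theta'S+s$.
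\item The matrices $I_{\theta_0}$ and $I^{(k)}_{\theta_0}$, $k\ge1$, exist and are invertible.
\end{enumerate}
\end{description}
Under these conditions the cited lemma says that $\theta$ has efficient influence function $I_{\theta_0}^{-1}\oS$, so that $V(\oS)$ is the information bound in the usual sense.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Ai, C. and Chen, X. (2009). Semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. Cowles Foundation Discussion Paper 1731.
\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Bickel, P.J., Ritov, Y. and Wellner, J.A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.} 19, 1316--1346.
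\item Carrasco, M. and Florens, J.-P. (2014). On the asymptotic efficiency of GMM. \emph{Econometric Theory} 30, 372--406.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. \emph{J. Bus. Econom. Statist.} 10, 20--26.
\item Douglas, R.G. (1964). On extremal measures and subspace density. \emph{Michigan Math. J.} 11, 243--246.
\item Hristache, M. and Patilea, V. (2011). Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions. arXiv:1111.6428.
\item Hristache, M. and Patilea, V. (2016). Semiparametric efficiency bounds for conditional moment restriction models with different conditioning variables. \emph{Econometric Theory} 32, 917--946.
\item Newey, W.K. (2004). Efficient semiparametric estimation via moment restrictions. \emph{Econometrica} 72, 1877--1897.
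\item Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.
\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
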